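# SAFE SCREENING FOR SPARSE KULLBACK-LEIBLER REGRESSION WITH A LOCAL DUALITY GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe screening speeds up sparse regression solvers by certifying that some coordinates vanish at the optimum. For the ℓ₁-regularized Kullback-Leibler divergence, existing certificates use the duality gap of the entire problem, so they weaken as the data set grows. We replace this gap by a local one, with no assumption on rank or conditioning. The resulting test contains the earlier ones. For short-range dictionaries on one- and two-dimensional grids, it discards every coordinate of a given margin after a number of multiplicative updates independent of the problem size. We also prove that its use of local data is optimal up to constants in every dimension.

***Index Terms*—** Safe screening, KL divergence, local duality gap, effective conductance.

## 1. INTRODUCTION

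Photon counts and similar data are commonly described by the model $\mathbf y\sim\mathrm{Poisson}(\mathbf{Ax})$, with $\mathbf A\in\mathbb R_+^{m\times n}$ and $\mathbf x\in\mathbb R_+^n$. Image deconvolution is a classical instance [1, 2]. A sparse estimate of $\mathbf x$ is obtained by penalizing the Kullback-Leibler (KL) divergence:

$$\mathbf x^\star\in\operatorname*{argmin}_{\mathbf x\ge0}P_\lambda(\mathbf x):=\sum_{i=1}^m\Big(y_i\log\frac{y_i}{z_i}-y_i+z_i\Big)+\lambda\|\mathbf x\|_1,\qquad \mathbf z=\mathbf{Ax}+\epsilon,\tag{1}$$

where $\lambda>0$ and $\epsilon\ge0$.

Safe screening [3, 4, 5] removes coordinates that are provably zero in every solution. Dantas, Soubies and Févotte [6, Theorem 2] brought it to problem (1). They placed the dual solution in a sphere of radius $\sqrt{2\,\mathrm{Gap}/\alpha}$, where $\alpha$ is a curvature bound built from a right pseudo-inverse of $\mathbf A$. They later improved $\alpha$ by iterative refinement [7] and computed the limit of that refinement [8]. For Lipschitz-smooth losses, the RYU ball [9] halves the squared radius.

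All these spheres use the total gap, which is a sum over the whole data set. An error in one corner of an image therefore blocks screening everywhere else. We remove this limitation.

- Theorem 2 gives a safe sphere governed by a **local gap**. It holds for every non-negative dictionary and contains the spheres of [6, 7, 8].
- Theorem 3 gives a **screening time independent of $m$ and $n$** on one- and two-dimensional grids. The earlier tests admit no such bound.
- Theorem 4 gives a **matching lower bound**. For bounded counts, the smallest margin that a safe rule can always certify from the counts within distance $R$ has order $R^{-1/2}$ in dimension one, $(\log R)^{-1/2}$ in dimension two, and $1$ in higher dimensions.

Several ingredients come from elsewhere. Primal and dual optimality inequalities are combined in [9, 10] and, for a logarithmic criterion, in [11]. Multiplying by a squared cutoff is the device behind Caccioppoli's inequality for elliptic equations [12]. Individual gap terms serve as mesh refinement indicators in [13]. The decay of the influence of distant data is studied in [14], through random walks, and in [15], with constants that depend on curvature and conditioning. Here, non-negativity takes the place of those assumptions.

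Section 2 derives the local sphere, Section 3 turns it into an algorithm, and Section 4 proves the guarantees and lower bounds.

**Notations.** We assume that $\mathbf A$ has no zero row and write $\mathbf a_j$ for its columns. We set

$$s_j=\lambda+\|\mathbf a_j\|_1,\qquad N_i=\{j:a_{ij}>0\},\qquad T_j=\{i:a_{ij}>0,\ y_i>0\}.$$

A dual point $\boldsymbol\theta$ is identified with $\mathbf u=\mathbf 1+\lambda\boldsymbol\theta$, and $\mathbf u_T$ is the restriction of $\mathbf u$ to $T$. Operations on vectors are entry-wise. Finally, $\ell(t)=t-1-\log t$ and $0/0=0\cdot\infty=0$.

## 2. LOCAL SAFE SCREENING FOR THE KL-ℓ₁ PROBLEM

### 2.1. The Dual Problem

**Theorem 1** ([6, Theorem 1]). *The dual of (1) maximizes $D_\lambda(\boldsymbol\theta)=\sum_i\big(y_i\log u_i-\epsilon(u_i-1)\big)$ over $\mathcal F_{\mathbf A}=\{\boldsymbol\theta:\mathbf u\ge0,\ \mathbf a_j^\mathsf T\mathbf u\le s_j\ \forall j\}$. It has a solution $\boldsymbol\theta^\star$ such that every primal solution satisfies*

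$$\mathbf u^\star=\mathbf y/\mathbf z^\star,\qquad x_j^\star\,(s_j-\mathbf a_j^\mathsf T\mathbf u^\star)=0\quad\forall j.\tag{2}$$

In particular, $\boldsymbol\theta^\star$ lies in $\mathcal S=\{\boldsymbol\theta:u_i=0\text{ whenever }y_i=0\}$. The *margin* of coordinate $j$ is

$$\delta_j=1-\mathbf a_j^\mathsf T\mathbf u^\star/s_j\in[0,1].$$

A positive margin forces $x_j^\star=0$, and $\delta_j=1$ exactly when $T_j=\emptyset$.

For a feasible pair, expanding $\mathrm{Gap}=P_\lambda(\mathbf x)-D_\lambda(\boldsymbol\theta)$ gives the usual Fenchel-Young splitting (see, e.g., [16]) into non-negative terms:

$$\mathrm{Gap}=\sum_ig_i+\sum_j\Delta_j,\qquad g_i=y_i\,\ell\Big(\frac{z_iu_i}{y_i}\Big),\qquad\Delta_j=x_j(s_j-\mathbf a_j^\mathsf T\mathbf u),\tag{3}$$

with $g_i=z_iu_i$ when $y_i=0$.

### 2.2. Local Safe Sphere

To test coordinate $j$, it is enough to locate $\mathbf u^\star$ on the rows $T_j$.

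**Proposition 1** (Local Screening Rule). *Let $\boldsymbol\theta\in\mathcal S$ and $T=T_j$. Suppose that $L\ge0$ and $U_i>0$ satisfy*

$$\sum_{i\in T}y_i(u_i^\star-u_i)^2/U_i^2\le2L.\tag{4}$$

*Then $x_j^\star=0$ in every solution whenever*

$$\mathbf a_j^\mathsf T\mathbf u+\Big(2L\sum_{i\in T_j}a_{ij}^2U_i^2/y_i\Big)^{1/2}<s_j.\tag{5}$$

*Proof.* Only the rows in $T_j$ contribute to $\mathbf a_j^\mathsf T(\mathbf u^\star-\mathbf u)$. By Cauchy-Schwarz, the left side of (5) is at least $\mathbf a_j^\mathsf T\mathbf u^\star$. Now apply (2). □

A *cutoff* for a set of rows $T$ is a vector $\boldsymbol\psi\in[0,1]^n$ equal to $1$ on $\bigcup_{i\in T}N_i$. Let $\underline\psi_i$ and $\overline\psi_i$ be its minimum and maximum on $N_i$, and let $\omega_i=\overline\psi_i-\underline\psi_i$. We define a weighted gap, an energy, and the *local gap*:

$$W(\boldsymbol\psi)=\sum_i\overline\psi_i^2g_i+\sum_j\psi_j^2\Delta_j,\qquad E(\boldsymbol\psi)=\sum_iy_i\omega_i^2,\qquad\mathrm{Gap}^{\boldsymbol\psi}=\Big(\sqrt{W(\boldsymbol\psi)}+\sqrt{E(\boldsymbol\psi)}\Big)^2.$$

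The choice $\boldsymbol\psi=\mathbf 1$ gives the ordinary gap. A cutoff that decays to zero ignores all distant gap terms and pays its energy instead. We also use the sharper quantity

$$H(\boldsymbol\psi)=\sum_j\psi_j^2\Delta_j+\sum_i\ \max_{\xi,\zeta\in[\underline\psi_i,\overline\psi_i]}\big(\xi\sqrt{y_i}-\zeta\sqrt{z_iu_i}\big)^2.$$

**Theorem 2** (KL-ℓ₁ Local Safe Sphere). *Let $(\mathbf x,\boldsymbol\theta)\in\mathbb R_+^n\times\mathcal F_{\mathbf A}$, let $T$ be a non-empty set of rows with $y_iz_iu_i>0$, and let $\boldsymbol\psi$ be any cutoff for $T$. With $c_i=\sqrt{y_iu_i/z_i}$,*

$$\sum_{i\in T}\frac{z_i(u_i^\star-c_i)^2}{u_i^\star}\le H(\boldsymbol\psi)\le\mathrm{Gap}^{\boldsymbol\psi}.\tag{6}$$

*Moreover, (4) holds for all finite $L\ge\mathrm{Gap}^{\boldsymbol\psi}$ and $U_i\ge\max(u_i,u_i^\star)$. In particular,*

$$\|\boldsymbol\theta_T^\star-\boldsymbol\theta_T\|_2\le\sqrt{\frac{2\,\mathrm{Gap}^{\boldsymbol\psi}}{\alpha_T}},\qquad\alpha_T=\lambda^2\min_{i\in T}\frac{y_i}{U_i^2}.\tag{7}$$

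*One admissible choice is always*

$$U_i=u_i\exp(\eta_i+\eta_i^2/2),\qquad\eta_i=\sqrt{2L/y_i}.\tag{8}$$

*Proof.* **Step 1: localization.** Feasibility and (2) give $x_j^\star\mathbf a_j^\mathsf T(\mathbf u-\mathbf u^\star)\le0$ and $x_j\mathbf a_j^\mathsf T(\mathbf u^\star-\mathbf u)\le\Delta_j$. Adding these with weights $\psi_j^2$ yields

$$\sum_j\psi_j^2(x_j^\star-x_j)\,\mathbf a_j^\mathsf T(\mathbf u-\mathbf u^\star)\le\sum_j\psi_j^2\Delta_j.\tag{9}$$

The numbers $a_{ij}x_j$ and $\epsilon$ are non-negative and sum to $z_i$. Hence there is $\zeta_i\in[\underline\psi_i,\overline\psi_i]$ such that

$$\sum_j\psi_j^2a_{ij}x_j+\overline\psi_i^2\epsilon=\zeta_i^2z_i.\tag{10}$$

Define $\xi_i$ in the same way from $\mathbf x^\star$. The left side of (9) is then $\sum_i(\xi_i^2z_i^\star-\zeta_i^2z_i)(u_i-u_i^\star)$. Since $z_i^\star u_i^\star=y_i$, its $i$-th term equals

$$\big(\xi_i\sqrt{z_i^\star u_i}-\zeta_i\sqrt{z_iu_i^\star}\big)^2-\big(\xi_i\sqrt{y_i}-\zeta_i\sqrt{z_iu_i}\big)^2,$$

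the cross terms cancelling. The first squares therefore sum to at most $H(\boldsymbol\psi)$. For $i\in T$ we have $\xi_i=\zeta_i=1$, and the first square is $z_i(u_i^\star-c_i)^2/u_i^\star$. Dropping the other rows proves the first inequality of (6).

**Step 2: comparison with the local gap.** Let $\chi_i=(\sqrt{y_i}-\sqrt{z_iu_i})^2$. Then $\chi_i\le g_i$, because $\ell(t)\ge(\sqrt t-1)^2$. The $i$-th maximum in $H$ is thus at most $(\overline\psi_i\sqrt{g_i}+\omega_i\sqrt{y_i})^2$. For $i\in T$, the maximum equals $\chi_i$ and this bound equals $g_i$. By Minkowski's inequality,

$$H(\boldsymbol\psi)+\sum_{i\in T}(g_i-\chi_i)\le\sum_j\psi_j^2\Delta_j+\sum_i\big(\overline\psi_i\sqrt{g_i}+\omega_i\sqrt{y_i}\big)^2\le\mathrm{Gap}^{\boldsymbol\psi}.\tag{11}$$

This completes (6).

**Step 3: the sphere.** For $i\in T$, direct expansion gives

$$\frac{z_i(u_i^\star-c_i)^2}{u_i^\star}+g_i-\chi_i=y_i\,\ell\Big(\frac{u_i}{u_i^\star}\Big)+y_i\,\ell\Big(\frac{z_iu_i^\star}{y_i}\Big).$$

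Step 1 and (11) now imply $\sum_{i\in T}y_i\ell(u_i/u_i^\star)\le L$. Since $\ell''(t)=t^{-2}$, Taylor's formula gives

$$\ell(t)\ge\frac{(t-1)^2}{2\max(1,t)^2},\tag{12}$$

which proves (4) and (7).

For (8), suppose that $r=\log(u_i^\star/u_i)$ is positive. From $e^{-r}\ge(2-r)/(2+r)$ we get $r^2/(2+r)\le\ell(e^{-r})\le\eta_i^2/2$. Thus $r^2\le\eta_i^2+r\eta_i^2/2$, and so $r\le\eta_i+\eta_i^2/2$. □

We call *global GAP test* any test $\mathbf a_j^\mathsf T\boldsymbol\theta+\sqrt{2\,\mathrm{Gap}/\alpha}\,\|[\mathbf a_j]_{T_j}\|_2<1$ in which

$$0<\alpha\le\lambda^2y_i/\max(u_i,u_i^\star)^2\quad\text{whenever }y_i>0.$$

The KL tests of [6, 7, 8] have this form, because their constants bound the curvatures $\lambda^2y_i/u_i^2$ from below on a set containing $\boldsymbol\theta$ and $\boldsymbol\theta^\star$.

**Corollary 1.** *Let $(\mathbf x,\boldsymbol\theta)\in\mathbb R_+^n\times(\mathcal F_{\mathbf A}\cap\mathcal S)$, with $T_j\neq\emptyset$ and $z_iu_i>0$ on $T_j$.*

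*(i) A global GAP test is the special case of (5) with $L=\mathrm{Gap}$ and $U_i=\lambda\sqrt{y_i/\alpha}$.*

*(ii) It can discard $j$ only if $2(1-\delta_j)^2\,\mathrm{Gap}<\sum_{i\in T_j}y_i$.*

*(iii) If $\delta_j>0$ and $\mathrm{Gap}^{\boldsymbol\psi}\le L\le\frac18\delta_j^2\min_{i\in T_j}y_i$ for some cutoff for $T_j$, then test (5) with (8) discards $j$.*

*Proof.* For (i), multiply the global test by $\lambda$. For (ii), Cauchy-Schwarz over $T_j$ gives

$$(1-\delta_j)s_j\le\sum_ia_{ij}U_i\le\Big(\sum_ia_{ij}^2U_i^2/y_i\Big)^{1/2}\Big(\sum_iy_i\Big)^{1/2}.$$

Insert this in (5) and use $\mathbf a_j^\mathsf T\mathbf u\ge0$.

For (iii), let $\eta=\max_{T_j}\eta_i\le\delta_j/2$. Since $\eta+\eta^2/2\le-\log(1-\eta)$, we have $U_i\le u_i/(1-\eta)$. The left side of (5) is then at most $\mathbf a_j^\mathsf T\mathbf u+\eta\sum_{T_j}a_{ij}U_i\le\mathbf a_j^\mathsf T\mathbf u/(1-\eta)$. Applying (4) with the bounds $\max(u_i,u_i^\star)$ gives $u_i\le u_i^\star/(1-\eta)$ on $T_j$. The left side of (5) is therefore at most $(1-\delta_j)s_j/(1-\delta_j/2)^2<s_j$. □

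**Remark 1.** *There is also a gain for dense dictionaries, where $\boldsymbol\psi=\mathbf 1$ is the only cutoff. By (6), $\|\mathbf u_T^\star-\mathbf c_T\|_2^2\le\mathrm{Gap}\cdot\max_TU_i/z_i$. With (8), $U_i/z_i\to(u_i^\star)^2/y_i$ as $\mathrm{Gap}\to0$. The squared radius is thus at most $\frac12+o(1)$ times that of any global GAP sphere. This is a KL counterpart of the factor found in [9].*

## 3. PROPOSED ALGORITHM

Let $\mathcal C(d,Y)$ be the class of problems (1) whose rows and columns are assigned to *sites* of $\mathbb Z^d$ so that:

- $a_{ij}>0$ only if the sites of $i$ and $j$ are at distance at most $1$ in the maximum norm $|\cdot|$;
- the counts are integers and total at most $Y$ at each site.

Deconvolution with a compactly supported, possibly space-varying kernel fits this model when the sites are blocks as wide as the kernel. The non-zero entries of $\mathbf A$ are arbitrary.

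### 3.1. Cutoffs and Screening Step

For an integer $R\ge3$, set

$$\sigma=\sigma_d(R)=\sum_{t=2}^{R-1}t^{1-d},\qquad K=8d\,6^{d-1}.$$

Let $f(t)=1$ for $t\le2$ and $f(t)=\sigma^{-1}\sum_{r=t}^{R-1}r^{1-d}$ for $t\ge2$, so that $f(t)=0$ for $t\ge R$. Fix a site $o$. For a column $j$ at distance $t$ from $o$, put $\psi_j^o=f(t)$ and $\tilde\psi_j^o=f(t-2)$. Both vectors are cutoffs for $T_j$ whenever column $j$ is located at $o$.

**Lemma 1.** *On $\mathcal C(d,Y)$, both $E(\boldsymbol\psi^o)$ and $E(\tilde{\boldsymbol\psi}^o)$ are at most $KY/\sigma$.*

*Proof.* Let $b\in\{0,2\}$ be the shift and let $e_t=f(t)-f(t+1)$. A row at distance $t+b$ has $\omega_i^2\le2e_{t-1}^2+2e_t^2$. For $t\ge2$, the number of sites at distance $t+b$ or $t+b+1$ is at most $4d(2t+7)^{d-1}\le4d(6t)^{d-1}$. Hence $E\le KY\sum_{t=2}^{R-1}e_t^2t^{d-1}=KY/\sigma$. □

**Algorithm 1** (one screening step, for $\mathbf x\ge0$ and $\boldsymbol\theta\in\mathcal F_{\mathbf A}\cap\mathcal S$ with finite gap)

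1. At each site $p$, let $\gamma_p$ be the sum of the terms $g_i$ and $\Delta_j$ located there.
2. At each site $o$, compute $W_o=\sum_pf(|p-o|-1)^2\gamma_p$.
3. Set $L_o=\min\big\{\mathrm{Gap},\ (\sqrt{W_o}+\sqrt{E(\boldsymbol\psi^o)})^2\big\}$.
4. Discard each column at $o$ that passes (5) with $L=L_o$ and $U_i$ from (8), or any smaller admissible $U_i$.

The step is safe because $W_o\ge W(\boldsymbol\psi^o)$. If $U_i$ is also capped as in Corollary 1(i), it discards everything that the corresponding global test discards. The energies can be precomputed. A step then costs a few passes over the non-zero entries of $\mathbf A$ and one convolution. As in dynamic screening [4], it can be repeated on the reduced problem.

### 3.2. Primal and Dual Updates

Any solver may supply the pair. We analyze the multiplicative update (MU) of Richardson and Lucy [1, 2]. If each site has at most $n_0$ columns, let

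$$x_j^0=\frac1{n_0s_j},\qquad\mathbf v^t=\mathbf y/\mathbf z^t,\qquad x_j^{t+1}=x_j^t\,\mathbf a_j^\mathsf T\mathbf v^t/s_j.$$

Write $\langle\cdot\rangle$ for the average over $t=0,\dots,k-1$. With $\Lambda=\log(3^dYn_0)$, we use

$$\mathbf x=\langle\mathbf x^t\rangle,\qquad\mathbf u=e^{-\Lambda/k}\prod_{t<k}(\mathbf v^t)^{1/k}.\tag{13}$$

Averaging and telescoping are known to give a global $O(1/k)$ rate for MU [17]. We need a bound that holds at each site.

**Proposition 2.** *The pair (13) is feasible, has finite gap, and satisfies $\boldsymbol\theta\in\mathcal S$. At every site $o$,*

$$W_o\le\frac{2(2R+5)^d(1+Y\Lambda)}k+\frac{10KY}\sigma.$$

*Proof.* Columns with $T_j\ne\emptyset$ keep positive weights. So $z_iu_i>0$ when $y_i>0$, and $u_i=0$ otherwise. The update gives $s_jx_j^k\le\sum_{T_j}y_i\le3^dY$. By Hölder's inequality,

$$\frac{\mathbf a_j^\mathsf T\mathbf u}{s_j}\le e^{-\Lambda/k}\prod_{t<k}\Big(\frac{\mathbf a_j^\mathsf T\mathbf v^t}{s_j}\Big)^{1/k}=e^{-\Lambda/k}\Big(\frac{x_j^k}{x_j^0}\Big)^{1/k}\le1.$$

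Now take $\boldsymbol\psi=\tilde{\boldsymbol\psi}^o$ and $B=(2R+5)^d$. Then $\sum_j\psi_j^2s_jx_j^0\le B$ and $\sum_i\underline\psi_i^2y_i\le BY$. Define $\zeta_{i,t}$ by (10) at $\mathbf x^t$. The update gives

$$\sum_j\psi_j^2s_jx_j^{t+1}=\sum_i(\zeta_{i,t}^2z_i^t-\overline\psi_i^2\epsilon)\,v_i^t.$$

We have $\langle\mathbf x^t\rangle\le\langle\mathbf x^{t+1}\rangle+\mathbf x^0/k$, and $\langle\mathbf v^t\rangle\ge\mathbf u$ by the AM-GM inequality. Therefore

$$\sum_j\psi_j^2\Delta_j\le\frac Bk+\sum_i\big\langle(\zeta_{i,t}^2z_i^t-\overline\psi_i^2\epsilon)(v_i^t-u_i)\big\rangle\le\frac Bk+\sum_{i:\,y_i>0}y_i\big\langle\zeta_{i,t}^2(1-\rho_{i,t})\big\rangle,$$

where $\rho_{i,t}=z_i^tu_i/y_i$. By (12), $(1-\rho)_+\le\min(1,\sqrt{2\ell(\rho)})$. Hence

$$\zeta_{i,t}^2(1-\rho)\le\underline\psi_i^2(1-\rho)+(2\underline\psi_i\omega_i+\omega_i^2)(1-\rho)_+\le\underline\psi_i^2\big(1-\rho+\tfrac12\ell(\rho)\big)+5\omega_i^2.$$

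Note that $1-\rho+\frac12\ell(\rho)=-\log\rho-\frac12\ell(\rho)$. We have $\langle-\log\rho_{i,t}\rangle=\Lambda/k$ by (13), and $y_i\langle\ell(\rho_{i,t})\rangle\ge g_i$ by Jensen's inequality. Since $g_i=0$ when $y_i=0$, we obtain

$$\sum_j\psi_j^2\Delta_j+\frac12\sum_i\underline\psi_i^2g_i\le\frac{B(1+Y\Lambda)}k+5E(\boldsymbol\psi).$$

For columns and rows at a site $p$, both $\psi_j$ and $\underline\psi_i$ are at least $f(|p-o|-1)$. The left side is thus at least $W_o/2$, and Lemma 1 concludes. □

## 4. GUARANTEES AND LOWER BOUNDS

### 4.1. A Toy Example

Take $m\ge1400$ rows on a ring, with $\mathbf y=\mathbf 1$, $\lambda=1$ and $\epsilon=0$. The dictionary has wide columns $\mathbf e_i+\mathbf e_{i+1}$ and spikes $\mathbf e_i$. Weight $1/3$ on each wide column is optimal, and $\mathbf u^\star=\frac32\mathbf 1$. Let $\mathbf u=\mathbf u^\star$, and rescale this solution so that every $g_i$ equals $4\cdot10^{-5}$.

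A global GAP test needs $\frac32(1+\sqrt{2\,\mathrm{Gap}})<2$ to discard a spike. This means $\mathrm{Gap}<1/18$, so it discards nothing.

To test $\mathbf e_i$ locally, put $\psi=1$ on the two wide columns meeting row $i$. Let $\psi$ decrease to zero by $1/256$ per wide column on each side. Give each spike the value of a wide column in its row. Then $E=1/128$ and $W<173\cdot4\cdot10^{-5}<1/128$, so $\eta_i<1/4$. The left side of (5) is at most $\frac32/(1-\eta_i)<2$. Every spike is discarded, however large $m$ is.

### 4.2. Screening Independent of the Problem Size

The sum $\sigma_d(R)$ diverges exactly when $d\le2$.

**Theorem 3.** *Consider a problem in $\mathcal C(d,Y)$ with $d\in\{1,2\}$. Let $\delta\in(0,1)$, and let $R\ge3$ be the least integer with $\sigma_d(R)\ge352KY/\delta^2$.*

*(a) For any input pair, Algorithm 1 discards all coordinates of margin at least $\delta$, except on at most $32(2R+1)^d\,\mathrm{Gap}/\delta^2$ sites.*

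*(b) For the MU pair (13), it discards all of them as soon as*

$$k\ge64(2R+5)^d(1+Y\Lambda)/\delta^2.$$

*This bound depends only on $d$, $Y$, $n_0$ and $\delta$. For $d=1$ it is $O\big(Y^2\delta^{-4}\log(3Yn_0)\big)$.*

*Proof.* Columns with $T_j=\emptyset$ always pass (5). Positive counts are at least $1$, so by Corollary 1(iii) it suffices to have $L_o\le\delta^2/8$. Lemma 1 gives $L_o\le2W_o+2KY/\sigma$.

For (a), the condition holds when $W_o\le\delta^2/32$. Since $\sum_oW_o\le(2R+1)^d\,\mathrm{Gap}$, Markov's inequality bounds the number of other sites. For (b), Proposition 2 gives

$$L_o\le\frac{4(2R+5)^d(1+Y\Lambda)}k+\frac{22KY}\sigma\le\frac{\delta^2}{16}+\frac{\delta^2}{16}.\qquad\square$$

Part (a) needs only a small gap *per site* to clean most sites. By Corollary 1(ii), a global GAP test discards no coordinate of margin at most $1/2$ once the *total* gap reaches $2\cdot3^dY$. This holds on every problem of the class.

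Part (b) fails for global tests whatever dual point they use. Take $M$ disjoint copies of a problem with positive counts, no zero column, and a coordinate of margin in $[\delta,1)$. The MU iterates and their averages keep that coordinate positive, so they are suboptimal. Their gaps up to any fixed iteration thus grow at least linearly in $M$. For large $M$, Corollary 1(ii) prevents any screening up to that iteration.

### 4.3. Optimality

An *$R$-local rule* decides whether to discard $j$ from $\mathbf A$, $\lambda$, $\epsilon$, the sites, and the counts within distance $R$ of $j$. Its computing power is unlimited. It is *safe* if, on $\mathcal C(d,Y)$, it never discards a coordinate that is positive in every solution. Let $\delta^\star(d,Y,R)$ be the infimum of those $\delta$ for which some safe $R$-local rule discards every coordinate of margin at least $\delta$ throughout the class.

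**Theorem 4.** *For all $d\ge1$, $R\ge3$ and $Y\ge2d+2$,*

$$\delta^\star(d,Y,R)\asymp\min\Big\{1,\sqrt{Y/\sigma_d(R)}\Big\},$$

*with constants depending only on $d$. Test (5) attains the upper bound. Moreover, the class contains problems for which the first inequality of (6) is an equality with a non-constant cutoff.*

*Proof.* **Upper bound.** Set the counts beyond distance $R$ from the site $o$ of $j$ to zero, and solve the truncated problem. Its solution pair is feasible for the original problem, with $\boldsymbol\theta\in\mathcal S$. All $\Delta_j$ vanish, $g_i=0$ within distance $R$, and $\overline\psi{}_i^o=0$ farther away. Hence $\mathrm{Gap}^{\boldsymbol\psi^o}\le KY/\sigma$. By Corollary 1(iii), test (5) with $L=KY/\sigma$ discards $j$ if $\delta_j\ge\sqrt{8KY/\sigma}$. It also discards $j$ if $\delta_j=1$.

**A harmonic function.** We use standard facts about electrical networks [18]. Let $o$ be the origin, $V=\{p:|p|\le R+1\}$, and $w=\lfloor(Y-2)/(2d)\rfloor\ge Y/(4d+2)$. Let $h$ equal $1$ at $o$, vanish outside $V$, and be harmonic on $V\setminus\{o\}$ for the nearest-neighbor graph. Then $h>0$ on $V$. Its effective conductance $C=w\sum_{\text{edges}}(h_p-h_q)^2$ satisfies, by summation by parts,

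$$w\sum_{q\sim p}(h_q-h_p)=-C\,\mathbb 1_{p=o}\qquad(p\in V).\tag{14}$$

We bound $C$ by the urn argument of [19]. Start at $X_0=o$, and at time $t$ increase coordinate $r$ by one with probability $(X_{t,r}+1)/(t+d)$. By induction, $X_t$ is uniform on the $\nu_t=\binom{t+d-1}{d-1}$ non-negative points with coordinate sum $t$. After $J=d(R+1)+1$ steps the path is outside $V$.

Let $\pi_e$ be the probability that these steps use edge $e$. The edges leaving level $t$ have total probability $1$, and each has probability at most $1/\nu_t$. So

$$\sum_e\pi_e^2\le\sum_{t<J}\nu_t^{-1}\le(d-1)!\sum_{t=1}^Jt^{1-d}=O_d(\sigma).$$

The function $h$ drops by $1$ along every path, so Cauchy-Schwarz gives $1\le(C/w)\sum_e\pi_e^2$. Therefore $C=\Omega_d(Y/\sigma)$.

**Two problems with one dictionary.** Let $\epsilon=0$. Choose $\tau>1$ and $\beta\in[0,1)$ with

$$\frac{(\tau-1)^2}\tau+\beta\,\frac{\tau-1}\tau\le C.\tag{15}$$

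There is a row $(p,q)$, located at $p$, for each ordered pair of neighbors with $p\in V$ or $q\in V$. Two more rows, $+$ and $-$, are located at $o$. We define two count vectors and two candidate dual points:

| Row | $\mathbf y^1$ | $\mathbf y^2$ | $\mathbf u^1$ | $\mathbf u^2$ |
|---|---|---|---|---|
| $(p,q)$ | $w\mathbb 1_{p\in V}$ | $w\mathbb 1_{q\in V}$ | $h_p$ | $h_q$ |
| $+$ | $1$ | $1$ | $1$ | $\tau$ |
| $-$ | $1$ | $1$ | $\tau$ | $1$ |

Each site $p\in V$ carries two columns,

$$\mathbf r_p=\frac w{h_p}\sum_{q\sim p}\mathbf e_{(p,q)}+\mathbb 1_{p=o}\Big(\mathbf e_++\frac1\tau\mathbf e_-\Big),\qquad\mathbf b_p=\frac w{h_p}\sum_{q\sim p}\mathbf e_{(q,p)}+\mathbb 1_{p=o}\Big(\frac{1-\beta}\tau\mathbf e_++\mathbf e_-\Big).$$

The site $o$ also carries the tested column $\mathbf e_+$. Assign to these columns the thresholds $\mathbf r_p^\mathsf T\mathbf u^1$, $\mathbf b_p^\mathsf T\mathbf u^2$ and $\tau$, respectively. By (14) and (15),

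$$\mathbf r_p^\mathsf T(\mathbf u^2-\mathbf u^1)=\mathbb 1_{p=o}\Big(\frac{(\tau-1)^2}\tau-C\Big)\le0,$$

$$\mathbf b_p^\mathsf T(\mathbf u^1-\mathbf u^2)=\mathbb 1_{p=o}\Big(\frac{(\tau-1)^2}\tau+\beta\frac{\tau-1}\tau-C\Big)\le0.$$

Both dual points thus respect all thresholds. The vectors $\mathbf z^1=\sum_p\mathbf r_p$ and $\mathbf z^2=\sum_p\mathbf b_p+(\beta/\tau)\mathbf e_+$ satisfy $z_i^lu_i^l=y_i^l$ for $l=1,2$. Each $\mathbf z^l$ uses only columns that are tight at $\mathbf u^l$.

It remains to give the thresholds the form $\lambda+\|\mathbf a_j\|_1$. For a column $\tilde{\mathbf a}_j$ with threshold $\tilde s_j$, set

$$\mathbf a_j=\frac{\lambda\mu\,\tilde{\mathbf a}_j}{\tilde s_j-\mu\|\tilde{\mathbf a}_j\|_1},$$

where $\mu>0$ is small enough for all denominators to be positive. Then $\mathbf a_j/s_j=\mu\tilde{\mathbf a}_j/\tilde s_j$. Rescaling the weights gives $\mathbf x^l\ge0$ with $\mathbf{Ax}^l=\mu\mathbf z^l$. By (3), the pair $(\mathbf x^l,\mathbf u^l/\mu)$ has zero gap for the counts $\mathbf y^l$, so it is optimal. Both problems belong to $\mathcal C(d,Y)$, and their counts agree within distance $R$ of $o$.

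**Lower bound.** Let $\delta=\frac12\min(1,\sqrt C)$ and $\tau=1/(1-\delta)$. Then $(\tau-1)^2/\tau=\delta^2/(1-\delta)<C$, so (15) holds for some $\beta>0$. In the first problem, the tested column has margin $1-1/\tau=\delta$.

In the second problem, $\mathbf r_o$ has positive margin and is unused by every solution. All solutions share their fitted values on the rows $\pm$, by (2). Row $-$ therefore fixes the weight of $\mathbf b_o$. Row $+$ then fixes the weight of the tested column, which is positive because $\beta>0$.

A safe rule must keep this column in the second problem. An $R$-local rule receives the same input in the first, and keeps it there too. Hence $\delta^\star\ge\frac12\min(1,\sqrt C)$, as required.

**Equality in (6).** Take $\beta=0$ and $(\tau-1)^2/\tau=C$. Apply Theorem 2 to the second problem, using the solution pair of the first and $T=\{+,-\}$. Let $\psi=h_p$ on all columns at $p$. The factor $\mu$ cancels, and the left side of (6) is $2(\tau-1)^2/\tau=2C$.

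In $H(\boldsymbol\psi)$, the terms $\Delta_j$ and the rows $\pm$ contribute zero. Each row $(p,q)$ contributes $w(h_p-h_q)^2$, including those with an endpoint outside $V$. Each edge occurs twice, so $H(\boldsymbol\psi)=2C$. □

The threshold between $d=2$ and $d=3$ is that of Pólya's recurrence theorem. For $d\ge3$, no fixed window certifies all coordinates above a certain constant margin. For $d=2$ and small $\delta$, a radius exponential in $Y/\delta^2$ is necessary in the worst case, which matches the growth of $R$ in Theorem 3.

## 5. CONCLUSION

The duality gap in the KL-ℓ₁ safe sphere can be replaced by a local gap, at the price of the energy of a cutoff. On one- and two-dimensional grids, this makes the screening time of multiplicative updates independent of the problem size. In every dimension, no rule with the same view of the data improves the worst-case margin by more than a constant factor. For dense dictionaries, the proved gain is the constant factor of Remark 1. The constants in Theorem 3 were not optimized, and running times on real data remain to be measured.
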